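\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CM}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Identifiability of Typical Analytic ODEs:\\ Almost Periodicity Is the Only Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differential equation learned from one solution can only be trusted if no other admissible equation has the same solution. For real analytic ODEs, the known general sufficient conditions ask the solution, or its attractor, to be large in measure or in dimension. We show that typical equations need no such condition. We add an arbitrarily small analytic Gaussian field to any analytic system or scalar higher-order ODE. With probability one, \emph{every} solution in a bounded trapping region then determines the equation among \emph{all} real analytic equations, unless it converges to a minimal set on which the motion is almost periodic up to a slow drift in time. The result holds in every dimension and assumes neither hyperbolicity nor the existence of periodic orbits. In dimension at most three, and hence for second and third order scalar ODEs, we characterize the non-identifying solutions on the attractor exactly and prove that almost every initial condition determines the equation. The proof combines resolution of singularities with a sampling argument for invariant analytic sets.
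\end{abstract}

\section{Introduction}

Methods for the symbolic recovery of differential equations take an observed solution and return a formula for the law behind it \cite{SL,BPK}. Since the form of the law is unknown, they search a very large class of functions, and several members of that class may fit the data exactly. Scholl, Bacho, Boche, and Kutyniok \cite{SBBK} began the systematic study of this identifiability problem. Among the classes they consider, the real analytic functions $C^\omega$ are of particular interest, since they contain most laws used in practice.

For an autonomous system $g_t=F(g)$ in $\R^n$, uniqueness of $F$ in $C^\omega$ means that no non-zero analytic function on $\R^n$ vanishes along the curve $g$ \cite[Proposition 1]{SBBK}. The same holds for a scalar ODE $u^{(n)}=f(u,\dots,u^{(n-1)})$, with $g=(u,\dots,u^{(n-1)})$. The measure and Jacobian criteria of \cite{SBBK} give no information once $n\ge2$, because a curve is a null set. The following example shows how delicate the question is.

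\begin{example}\label{ex:node}
The function $u(t)=e^{-t}+e^{-2t}$ solves $u_{tt}=-2u-3u_t$. It also satisfies $(2u+u_t)^2+u+u_t=0$, so it solves infinitely many analytic second order ODEs. In contrast, $u(t)=e^{-t}+e^{-\sqrt2t}$ solves only one. Indeed, a convergent power series in $e^{-t}$ and $e^{-\sqrt2t}$ vanishes for large $t$ only if it is zero, as the exponents $i+j\sqrt2$ are distinct.
\end{example}

The ambiguity in Example~\ref{ex:node} is caused by a resonance. Other ambiguities are more robust. Equilibria, periodic orbits, and analytic invariant tori are compact analytic submanifolds, and hence zero sets of analytic functions on $\R^n$ \cite{Cartan}. They survive perturbation, in the case of tori for a set of parameters of positive measure \cite{BHS}. We ask which kinds of motion can hide a \emph{typical} equation.

\subsection{Related Work}

\paragraph{Finitely many parameters.}
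Identifiability from one trajectory is well understood for equations that are linear in finitely many parameters \cite{SRS,QXSW}. Boull\'e, Halikias, Otto, and Townsend \cite{BHOT} prove a zero-one law for finite dictionaries of analytic operators. Sontag \cite{Sontag} bounds the number of experiments needed for finite-dimensional analytic families. These arguments depend on the finite dimension of the class.

\paragraph{Uniqueness among all analytic equations.}
The closest work is that of Shumaylov et al.\ \cite{Chaos}. They show that a system is determined by one trajectory if it is chaotic on an attractor of Hausdorff dimension greater than $n-1$, and by almost every trajectory approaching the attractor if this dimension exceeds $n-2$. This covers the Lorenz system. They also describe non-uniqueness through analytic functions with a cofactor, and observe that a planar spiral is a set of uniqueness. Their results concern a given equation, whereas ours concern almost every equation. In exchange, we need no assumption on the dimension of the attractor.

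\paragraph{Invariant sets of generic vector fields.}
Very general polynomial foliations have no invariant algebraic subvarieties of intermediate dimension \cite{Jou,CP}. Schmah and Stoica \cite{SS} show that a \emph{given} nondegenerate function is not constant along any non-stationary solution of a generic vector field. We have to exclude all analytic functions at once, including those with a much smaller radius of convergence than the vector field. Invariant manifolds that persist under all $C^1$-small perturbations are normally hyperbolic \cite{Mane}, and in general only finitely smooth \cite{Fen}. This motivates our result, but it does not address singular sets or sets that occur only with positive probability. Our use of a measure on equations is in the spirit of prevalence \cite{HSY}.

\subsection{Our Contributions}

Throughout, $n\ge2$ and $F_0$ is an arbitrary real analytic vector field on $\R^n$. We treat two cases together. For \emph{systems}, we let $m=n$ and let $E$ be the identity matrix. For \emph{scalar ODEs of order $n$}, we let $m=1$, $E=(0,\dots,0,1)^\top$, and $F_0(x)=(x_2,\dots,x_n,f_0(x))$. The admissible equations are given by $F_0+EG$ with $G\in C^\omega(\R^n,\R^m)$.

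\begin{definition}[Identifying solution]
A solution $g$ of $g_t=F(g)$ \emph{identifies} $F$ if it solves no other admissible equation. Equivalently, no non-zero function in $C^\omega(\R^n)$ vanishes along $g$.
\end{definition}

Since $g$ is analytic in time, it does not matter on which time interval it is observed.

\begin{definition}[Random equation]\label{def:random}
Fix $\kappa,\sigma>0$. Let $W:\R^n\to\R^m$ be a centered Gaussian field with independent components, each with the rational quadratic covariance $\kappa^2(\sigma^2+|x-y|^2)^{-(n+1)/2}$. We set $F=F_0+EW$ and denote its flow by $\Phi^t$.
\end{definition}

The field $W$ is almost surely analytic, and $\kappa$ may be arbitrarily small. A \emph{trapping region} is a bounded open set $\Omega$ with $\Phi^t(\overline\Omega)\subset\Omega$ for all $t>0$. The solutions that stay in $\Omega$ for all $t\in\R$ form its \emph{attractor}. We write $\omega(g)$ and $\alpha(g)$ for the forward and backward limit sets of $g$. A non-empty compact invariant set is \emph{minimal} if each of its orbits is dense in it.

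\begin{definition}[Almost periodicity up to drift]
Two curves $g,\tilde g:[0,\infty)\to\R^n$ are \emph{$\eps$-close up to drift} if there is a $C^1$ function $\tau$ with $\tau(0)=0$ and $e^{-\eps}\le\tau'\le e^{\eps}$ such that $|\tilde g(\tau(t))-g(t)|\le\eps$ for all $t\ge0$. The curve $g$ is \emph{almost periodic up to drift} if, for each $\eps>0$, the set of $T$ for which $g$ and $g(T+\cdot)$ are $\eps$-close up to drift has bounded gaps in $[0,\infty)$.
\end{definition}

For $\tau(t)=t$ this is Bohr's definition. Stationary, periodic, and quasi-periodic solutions are examples. Our main result is the following.

\begin{theorem}[Uniqueness for typical analytic ODEs]\label{thm:main}
Almost surely, the following holds for every trapping region $\Omega$ and every solution $g$ with $g(0)\in\Omega$ that does not identify $F$.
\begin{itemize}
\item[(1)] The set $\omega(g)$ is minimal, and all solutions in it are almost periodic up to drift.
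\item[(2)] If $g$ lies on the attractor of $\Omega$, then $g$ lies in $\omega(g)$. In particular, $g$ is itself almost periodic up to drift.
\item[(3)] If $\omega(g)$ is an equilibrium or a periodic orbit, then $g$ lies in a countable union of submanifolds of positive codimension that depends only on $F$.
\end{itemize}
\end{theorem}

For the second and third order ODEs left open in \cite[Section 3.1]{SBBK}, we obtain more.

\begin{theorem}[Dimension at most three]\label{thm:three}
Let $n\le3$. Almost surely, the following holds for every trapping region $\Omega$.
\begin{itemize}
\item[(1)] A solution on the attractor fails to identify $F$ if and only if it is stationary, periodic, or dense in an analytic two-dimensional torus on which the flow is minimal.
\item[(2)] For Lebesgue almost every initial condition in $\Omega$, the solution identifies $F$.
\end{itemize}
\end{theorem}

Table~\ref{tab} lists some consequences. Its first row covers, for example, every solution whose limit set properly contains a periodic orbit, whatever the dimension of this set.

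\begin{table}[h]
\centering
\caption{Solutions in a trapping region of a typical analytic ODE.}\label{tab}
\begin{tabular}{|l|l|}
\hline
Type of solution & Identifies the equation in $C^\omega$\\ \hline\hline
Limit set not minimal, or not almost periodic up to drift & always\\ \hline
Homoclinic or heteroclinic orbit & always\\ \hline
Converging to an equilibrium or periodic orbit & outside a null set of initial conditions\\ \hline
Arbitrary, for $n\le3$ & outside a null set of initial conditions\\ \hline
Stationary, periodic, or on an analytic invariant torus & never\\ \hline
\end{tabular}
\end{table}

The idea of the proof is as follows. A non-identifying solution lies on an invariant analytic set of some dimension $d+1<n$. Its displacement under a perturbation of frequency $k$ is controlled by only $\delta k^d$ samples, with $\delta$ arbitrarily small, because the flow carries information along orbits. These samples are similar to the determining nodes of Foias and Temam \cite{FT}. If some covector on the set grows in both time directions, there are about $k^d$ independent perturbations that the set cannot follow while remaining analytic. Comparing the two numbers shows that this has probability zero. It follows that nearby orbits in the set cannot separate, which forces almost periodicity.

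\subsection{Outline}

Section~\ref{sec:random} collects basic properties of the random equation, and Section~\ref{sec:key} contains the counting argument. We prove Theorem~\ref{thm:main} in Section~\ref{sec:main} and Theorem~\ref{thm:three} in Section~\ref{sec:three}. A transversality lemma is proved in Appendix~\ref{app}.

\section{Random Equations}\label{sec:random}

The spectral density of $W$ is a multiple of $e^{-\sigma|\zeta|}$. Hence the law of $W$ is a Gaussian measure on the space of maps that are holomorphic on $|\operatorname{Im}x|<\sigma/2$. Its Cameron--Martin space $\CM$ has the norm
\[
\|G\|_{\CM}^2=\mathrm{const}\cdot\int|\widehat G(\zeta)|^2e^{\sigma|\zeta|}\,d\zeta .
\]
For a finite-dimensional subspace $Q\subset\CM$, the field $W$ is the sum of a standard Gaussian vector in $Q$ and an independent remainder \cite{Bog}. Conditioning on the remainder gives the next lemma.

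\begin{lemma}\label{lem:fubini}
Let $Q\subset\CM$ have dimension $N$, and let $A$ be a measurable set of fields. If $A$ meets every translate of $Q$ in a Lebesgue null set, then $\mathbb P(W\in A)=0$. If each of these intersections is covered by $N'$ sets of $\CM$-diameter at most $\eta$, then $\mathbb P(W\in A)\le N'\eta^N$.
\end{lemma}

We apply it only to projections of Borel subsets of Polish spaces. These are measurable for the completed law of $W$. The following observation lets us treat scalar ODEs together with systems.

\begin{lemma}\label{lem:control}
Let $x\in\R^n$. As $t$ ranges over any open interval, the columns of $D\Phi^t(x)^{-1}E$ span $\R^n$.
\end{lemma}
\begin{proof}
This is clear for systems. In the scalar case, write $F=(x_2,\dots,x_n,f)$ and let the row vector $\eta^0$ annihilate all these columns. Then $\eta=\eta^0D\Phi^t(x)^{-1}$ satisfies $\eta_n=0$ and $\eta_i'=-\eta_{i-1}-\eta_n\partial_if$ for $i\ge2$. Hence $\eta=0$.
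\end{proof}

We also need a statement of Kupka--Smale type, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:generic}
Almost surely, $F$ has the following properties.
\begin{itemize}
\item[(G1)] The eigenvalues at each equilibrium are linearly independent over $\Q$.
\item[(G2)] The $n-1$ non-trivial multipliers of each periodic orbit are multiplicatively independent.
\item[(G3)] No non-constant orbit converges to equilibria in both time directions along one-dimensional invariant analytic manifolds through these equilibria.
\end{itemize}
In particular, there are only countably many equilibria and periodic orbits.
\end{lemma}

\section{Invariant Analytic Sets of Random Equations}\label{sec:key}

We describe an invariant set both by equations $H=0$ and by a parametrization $P$. Two sets can then be compared, even at singular points, by inserting the parametrization of one into the equations of the other.

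Let $d\ge1$, and let $\T$ be a disjoint union of finitely many copies of $(\R/2\pi\Z)^{d+1}$. A \emph{plate} is a closed $d$-dimensional cube in $\T$ with rational vertices and edges parallel to the axes.

\begin{definition}[Model]
A \emph{model} for $F$ consists of a closed ball $B\subset\R^n$ with center $0$ and integer radius, maps $H$ and $K$ that are analytic near $B$ with values in $\R^q$ and $\R^{q\times q}$, and an analytic map $P:\T\to\operatorname{int}B$, such that the following holds.
\begin{itemize}
\item[(M1)] $DH\,F=KH$ on $B$, and $H\circ P=0$.
\item[(M2)] For every $\delta>0$ there are finitely many plates of total area less than $\delta$, with union $S$, and an integer $L'$ with the following property. For all integers $k\ge L'$, each $y\in\T$ is within distance $k^{-2}$ of a point $y'$ such that $P(y')$ is joined to $P(S)$ by a forward or backward orbit segment in $B$ of duration at most $L'\log k$.
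\end{itemize}
\end{definition}

The next definition describes a covector that is short at one time and long both before and after.

\begin{definition}[Valley]
Let $\beta>0$. A \emph{$\beta$-valley} of a model consists of an open ball $U\subset\T$ with rational center and radius, a point $a\in U$, an analytic embedding $h$ of a neighborhood of $\overline U$ into $\T$, rational times $0<s<T$, and $\xi\in\R^n$ with $|\xi|\le1$. With $x(t)=\Phi^t(P(a))$, we require:
\begin{itemize}
\item[(V1)] $\Phi^t(P(U))\subset B$ for $0\le t\le T$, and $P\circ h=\Phi^T\circ P$ on $U$.
\item[(V2)] The curve $x$ is injective on $[0,T]$, and $DP(a)$ is injective with $F(x(0))$ in its range.
\item[(V3)] $DH(x(s))E\ne0$ and $\xi\perp F(x(s))$.
\item[(V4)] Both $\xi_-=D(\Phi^s\circ P)(a)^\top\xi$ and $\xi_+=Dh(a)^{-\top}\xi_-$ have length greater than $\beta$.
\end{itemize}
\end{definition}

\begin{proposition}\label{pro:key}
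Almost surely, for every model for $F$ there is a $\beta$ such that the model has no $\beta$-valley.
\end{proposition}

\begin{proof}
Throughout, $k$ is a large integer, $\eps_k=e^{-(\sigma+1)k}$, and constants do not depend on $k$.

\emph{Step 1: Reduction to a neighborhood.}
Fix $\T$, $B$, $q$, and $L\in\N$. Consider the models for which $H$ and $P$ extend holomorphically, with bound $L$, to the complex $1/L$-neighborhoods of $B$ and $\T$. Countably many such choices cover all models. For two of these models, belonging to fields $F'=F_0+EW'$ and $F''=F_0+EW''$, set
\[
v=H''\circ P':\T\to\R^q,\qquad \|v\|=\sup_\T|v| .
\]
The map $v$ is holomorphic and bounded by $L$ on a strip whose width does not depend on the two models. Hence there is a $\beta$, depending only on the fixed choices and on $\sigma$, such that the Fourier partial sum $v_k$ over the frequencies $|l|\le\beta k/2$ satisfies
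\begin{equation}\label{eq:trunc}
\|v-v_k\|\le\eps_k .
\end{equation}
We show that, with probability one, none of these models has a $\beta$-valley.

Call a field $W$, together with such a model and a $\beta$-valley, a \emph{datum}. Divide the data into countably many classes by fixing $U,s,T$ and complex neighborhoods of $B$ and $\overline U$ on which $K$ and $h$ are holomorphic. Give each class the topology of locally uniform convergence of the holomorphic maps and convergence of $a$ and $\xi$. It is second countable. It therefore suffices to find, for each datum, a neighborhood $\mathcal N$ such that the fields occurring in $\mathcal N$ form a null set. We fix a datum and denote it without primes. By Cauchy's estimates, we may assume that the derivatives of each fixed order of all the maps involved are bounded uniformly on $\mathcal N$.

\emph{Step 2: A space of perturbations.}
Choose $e\in\R^m$ with $DH(x(s))Ee\neq0$. Let $\Theta$ be a real even Schwartz function on $\R^n$ such that $\widehat\Theta$ is non-negative, positive on $|\zeta|\le1$, and supported in $|\zeta|\le2$. Let $\psi$ be a Schwartz function on $\R^{d+1}$ with $0\le\widehat\psi\in C_c^\infty$ and $\widehat\psi(\xi_-)>0$. Let $\chi\in C_c^\infty(U)$ equal $1$ near $a$. By (V4), we can take the supports and $\mathcal N$ so small that
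\begin{equation}\label{eq:gap}
|\zeta|\ge\beta,\qquad|Dh'(y)^{-\top}\zeta|\ge\beta\qquad(\zeta\in\supp\widehat\psi,\ y\in\supp\chi)
\end{equation}
for every $h'$ occurring in $\mathcal N$.

Let $\Delta\subset U$ be a small flat $d$-dimensional disc centered at $a$ and transverse to $DP(a)^{-1}F(x(0))$. By (V2), the map $(y,t)\mapsto\Phi^t(P(y))$ embeds $\Delta\times[0,T]$. For small $\mathcal N$, the corresponding maps of all data in $\mathcal N$ are uniformly bi-Lipschitz. For a constant $\lambda\ge1$ chosen below, let $y_1,\dots,y_N$ be the points of a cubic lattice of mesh $\lambda/k$ in $\Delta$. Thus $N$ is of exact order $k^d$.

To a datum in $\mathcal N$ we assign \emph{centers} $x_1,\dots,x_N$ by rounding $\Phi'^s(P'(y_j))$ to the lattice $k^{-2}\Z^n$. The centers are distinct, and at most $k^{CN}$ lists of centers occur. For each list, the functions
\[
G_c(x)=\sum_{j=1}^Nc_j\,\Theta(k(x-x_j))\,e,\qquad c\in\R^N,
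\]
form an $N$-dimensional subspace $Q\subset\CM$. Writing $|c|=\max_j|c_j|$, we have
\begin{equation}\label{eq:cm}
\|G_c\|_\CM\le k^Ce^{\sigma k}|c| .
\end{equation}
In the next two steps we consider two data in $\mathcal N$ that have the same centers and satisfy $W'-W''=G_c$. By (M1), along every orbit segment $z(t)$ of $F'$ in $B$,
\begin{equation}\label{eq:transport}
\frac{d}{dt}H''(z)=K''(z)H''(z)+DH''(z)EG_c(z).
\end{equation}

\emph{Step 3: The perturbation is much smaller than $v$.}
We claim that $\Delta$, $\mathcal N$, and $\lambda$ can be chosen so that, for every $r\in\N$ and all large $k$,
\begin{equation}\label{eq:lower}
|c|\le C_rk^{-r}\|v\|+Ck\eps_k .
\end{equation}
Let $z(y,t)=\Phi'^t(P'(y))$, and let $R(y,t)$ be the propagator of $K''(z(y,\cdot))$ from time $t$ to time $T$. By \eqref{eq:transport} and (V1), for $y\in U$,
\begin{equation}\label{eq:duhamel}
v(h'(y))-R(y,0)v(y)=\sum_ic_iJ_i(y),\qquad
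J_i(y)=\int_0^TR(y,t)\,DH''(z)Ee\;\Theta(k(z-x_i))\,dt .
\end{equation}
We apply the functionals
\[
\ell_j(f)=k^{d+1}\int\chi(y)f(y)\,\psi(k(y_j-y))\,dy .
\]
On the left side of \eqref{eq:duhamel}, replacing $v$ by $v_k$ costs $C\eps_k$. Now expand $v_k$ into its $O(k^{d+1})$ Fourier modes, whose coefficients are at most $\|v\|$, and write $\psi$ as a Fourier integral. This gives oscillatory integrals in $y$ with the phases $l\cdot h'(y)-k\zeta\cdot y$ and $(l-k\zeta)\cdot y$. Since $|l|\le\beta k/2$, their gradients have length at least $k/C$ by \eqref{eq:gap}. Repeated integration by parts yields
\begin{equation}\label{eq:left}
\Big|\sum_ic_i\ell_j(J_i)\Big|\le C_rk^{-r}\|v\|+C\eps_k .
\end{equation}

It remains to show that the array $\ell_j(J_i)$ is diagonally dominant. Substitute $y=y_j+w/k$ and $t=s+\theta/k$. The bi-Lipschitz property gives
\[
k|z(y,t)-x_i|\ge C^{-1}\big(k|y_i-y_j|+|\theta|\big)-C(1+|w|),
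\]
and hence
\begin{equation}\label{eq:dominate}
|\Theta(k(z-x_i))|\le C(1+|w|)^{d+2}\big(1+k|y_i-y_j|+|\theta|\big)^{-d-2}.
\end{equation}
After integration, $k|\ell_j(J_i)|\le C(1+k|y_i-y_j|)^{-d-1}$. Therefore
\begin{equation}\label{eq:off}
\sum_{i\ne j}k|\ell_j(J_i)|\le C\lambda^{-d-1}
\end{equation}
with $C$ independent of $\lambda$. For the diagonal, let $A=D(\Phi^s\circ P)(a)$. As $k\to\infty$ and as $\Delta$ and $\mathcal N$ shrink, dominated convergence with \eqref{eq:dominate} shows that $k\ell_j(J_j)$ tends, uniformly in $j$, to
\[
R(a,s)\,DH(x(s))Ee\cdot\iint\psi(-w)\,\Theta\big(Aw+\theta F(x(s))\big)\,d\theta\,dw ,
\]
where $R$ now belongs to the fixed datum. The first factor is non-zero. By Fourier inversion, the double integral is a positive multiple of
\[
\int_{\zeta\perp F(x(s))}\widehat\Theta(\zeta)\,\widehat\psi(A^\top\zeta)\,d\zeta .
\]
The integrand is non-negative, and it is positive at $\zeta=\xi$. We can thus fix $\Delta$ and $\mathcal N$ so that $k|\ell_j(J_j)|\ge c_0>0$ for all large $k$. We then fix $\lambda$ so that the right side of \eqref{eq:off} is at most $c_0/2$. Taking $j$ with $|c_j|=|c|$ in \eqref{eq:left} proves \eqref{eq:lower}.

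\emph{Step 4: Few samples control $v$.}
Let $\delta>0$ be a constant, to be fixed in Step 5. Divide $\mathcal N$ into countably many parts, on each of which (M2) holds with the same plates and the same $L'$. From now on we work in one part, and constants may depend on it.

Each plate lies in a $d$-dimensional coordinate subtorus. On this subtorus take the uniform grid with $k'=4\lceil\beta k\rceil$ points in each direction. Let $\vartheta\in C_c^\infty((-\frac12,\frac12)^d)$ equal $1$ on $[-\frac14,\frac14]^d$. On the subtorus we have the sampling formula
\[
v_k(y)=\sum_{\gamma\text{ in the grid}}v_k(\gamma)\;k'^{-d}\sum_{l\in\Z^d}\vartheta(l/k')\,e^{il\cdot(y-\gamma)},
\]
whose kernel is bounded by $C_r(1+k\dist(y,\gamma))^{-r}$. Let $\Gamma$ consist of the grid points in the concentric doubles of the plates. For large $k$,
\begin{equation}\label{eq:samples}
\#\Gamma\le C_1\delta k^d,
\end{equation}
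where $C_1$ depends only on $\beta$ and $d$. By \eqref{eq:trunc} and the decay of the kernel,
\begin{equation}\label{eq:onS}
\sup_S|v|\le C\max_\Gamma|v|+C_rk^{-r}\|v\|+C\eps_k .
\end{equation}

Suppose now that, in addition,
\begin{equation}\label{eq:agree}
|P'(\gamma)-P''(\gamma)|\le\eps_k\qquad\text{for all }\gamma\in\Gamma .
\end{equation}
Since $H''\circ P''=0$, this gives $\max_\Gamma|v|\le C\eps_k$. Let $y\in\T$, and choose $y'$ by (M2) for the first datum. Gronwall's inequality, applied to \eqref{eq:transport} over a time of at most $L'\log k$, shows that
\[
|v(y')|\le k^C\Big(\sup_S|v|+|c|\Big).
\]
Bernstein's inequality for $v_k$ gives $|v(y)-v(y')|\le Ck^{-1}\|v\|+C\eps_k$. We combine these bounds with \eqref{eq:onS} for a large $r$ and absorb the terms containing $\|v\|$. This yields $\|v\|\le k^C(|c|+\eps_k)$. Inserting it into \eqref{eq:lower}, again with a large $r$, we conclude that
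\begin{equation}\label{eq:rigid}
|c|\le k^C\eps_k .
\end{equation}

\emph{Step 5: Counting.}
Fix a list of centers and a translate of the corresponding space $Q$. Consider the data that have these centers and whose field lies in this translate. They can be sorted into $(C/\eps_k)^{n\#\Gamma}$ groups such that \eqref{eq:agree} holds within each group. By \eqref{eq:cm} and \eqref{eq:rigid}, the fields in one group form a set of $\CM$-diameter at most $k^Ce^{-k}$. We apply Lemma~\ref{lem:fubini} and sum over the lists of centers. The probability that $W$ occurs in our part of $\mathcal N$ is then at most
\[
k^{CN}\,\big(Ce^{(\sigma+1)k}\big)^{n\#\Gamma}\,e^{-kN}.
\]
Neither $N$ nor $C_1$ depends on $\delta$. By \eqref{eq:samples}, we can choose $\delta$ so that $(\sigma+1)n\#\Gamma\le N/2$ for large $k$. The bound becomes $(k^Ce^{-k/2})^N$, which tends to zero. The event does not depend on $k$, so it has probability zero.
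\end{proof}

\section{Uniqueness of ODEs in Arbitrary Dimension}\label{sec:main}

The proof of Theorem~\ref{thm:main} is deterministic from here on. We fix $F$ satisfying the conclusions of Lemma~\ref{lem:generic} and Proposition~\ref{pro:key}, a trapping region $\Omega$, and a non-identifying solution $g$ with $g(0)\in\Omega$. The theorem is clear for constant solutions, so we assume that $g$ is not constant.

\subsection{The Analytic Closure of a Solution}

Choose a ball $B$ as above with $\overline\Omega\subset\operatorname{int}B$. The ring $\mathcal O(B)$ of functions analytic near $B$ is Noetherian \cite{Frisch}. Let $H=(H_1,\dots,H_q)$ generate the ideal $I\neq0$ of functions that vanish on $g([0,\infty))$. Differentiation along $F$ preserves $I$, so $DH\,F=KH$ for a matrix $K$ over $\mathcal O(B)$. Let $X$ be the real analytic space defined by $H$. As long as orbits stay in $B$, we have $H\circ\Phi^t=R_tH$ with an invertible analytic matrix $R_t$. Hence the flow preserves $X$, and
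\begin{equation}\label{eq:rank}
DH(\Phi^t(x))\,D\Phi^t(x)=R_t(x)\,DH(x)\qquad(x\in X).
\end{equation}
In particular, $DH$ has a constant rank $\rho$ along $g$, and $\rho\le n-1$ because $DH\,F=0$ there. All minors of size $\rho+1$ belong to $I$. We call a point of $X\cap\operatorname{int}B$ \emph{regular} if $DH$ has rank $\rho$ there, and we set $d=n-\rho-1$.

\begin{lemma}
At regular points, the space $X$ is smooth of dimension $d+1$. Moreover, $\rho\ge1$.
\end{lemma}
\begin{proof}
Suppose that $DH_1,\dots,DH_\rho$ are independent at $x\in X$. Cramer's rule gives vector fields $V$ over $\mathcal O(B)$ that annihilate $H_1,\dots,H_\rho$, span the tangent space of the manifold $\{H_1=\dots=H_\rho=0\}$ at $x$, and for which each remaining $VH_i$ is a minor of size $\rho+1$. These fields preserve $I$, so their flows preserve $X$. Thus all $H_i$ vanish on this manifold near $x$, and $H_1,\dots,H_\rho$ generate the ideal of $X$ there. For $\rho=0$ we would obtain $I=0$.
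\end{proof}

We use the canonical desingularization of Bierstone and Milman \cite[Theorem 1.6 and Section 13]{BM}. Over a relatively compact open set, it is a finite sequence of blowings-up with smooth centers lying over the singular locus of $X$, after which the strict transform of $X$ is smooth. The centers are determined by an invariant that is preserved by local isomorphisms. Hence the flow of $F$ preserves the first center, so $F$ is tangent to it and lifts analytically to the blowing-up. The same argument applies at each later stage.

Let $Y$ be the union of those components of the final strict transform over $\operatorname{int}B$ that contain a point above a regular point. We obtain an analytic manifold $Y$ of dimension $d+1$, a proper analytic map $\pi:Y\to\operatorname{int}B$ with image in $X$, and an analytic vector field $Z$ on $Y$ whose flow satisfies
\[
\pi\circ\varphi^t=\Phi^t\circ\pi .
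\]
We call $y\in Y$ regular if $\pi(y)$ is. The map $\pi$ is a diffeomorphism between the regular parts, so $g$ lifts to an orbit of $Z$. The non-regular points form a closed invariant null set in $Y$. The sets $Y_\Omega=\pi^{-1}(\Omega)$ and $Y_0=\pi^{-1}(\overline\Omega)$ are forward invariant, and $Y_0$ is compact. We fix a Riemannian metric on $Y$.

\begin{lemma}\label{lem:zeros}
All zeros of $Z$ are hyperbolic.
\end{lemma}
\begin{proof}
Let $Z(y)=0$, and let $\mu_1,\dots,\mu_{d+1}$ be the eigenvalues of $DZ(y)$. The point $\pi(y)$ is an equilibrium, with eigenvalues $\lambda_1,\dots,\lambda_n$. By (G1) and Poincar\'e's formal linearization, there are complex formal coordinates $z_i$ at $\pi(y)$ with $Fz_i=\lambda_iz_i$. The formal series $f_i=z_i\circ\pi$ satisfy $Zf_i=\lambda_if_i$. At least $d+1$ of them are non-zero, since $\pi$ has generic rank $d+1$. If $f_i\ne0$, its lowest homogeneous part is an eigenvector of the linear part of $Z$, so $\lambda_i$ is an integer combination of the $\mu_j$. By (G1), the $\mu_j$ are therefore linearly independent over $\Q$. As $DZ(y)$ is real, none of them lies on the imaginary axis.
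\end{proof}

\subsection{Construction of a Model}

In this and the next subsection we assume $d\ge1$. Choose finitely many analytic charts $\phi_i$ of $Y$, defined near $[-2,2]^{d+1}$, such that the sets $\phi_i((-1,1)^{d+1})$ cover $Y_0$ and $\varphi^1$ maps each $\phi_i([-2,2]^{d+1})$ into $Y_\Omega$. Let $\T$ consist of one torus for each chart, and define $\iota:\T\to Y$ on the $i$-th torus by
\[
\iota(y)=\phi_i(2\cos y_1,\dots,2\cos y_{d+1}).
\]
Let $\T_0$ be the set where $|\cos y_j|<\frac12$ for all $j$. On $\T_0$, the map $\iota$ is a local diffeomorphism with bounded $(D\iota)^{-1}$, and $\iota(\T_0)\supset Y_0$. Set $P=\pi\circ\iota$.

\begin{lemma}\label{lem:model}
The tuple $(B,H,K,P)$ is a model for $F$.
\end{lemma}
\begin{proof}
Only (M2) has to be shown. The argument is a variant of the construction of Rokhlin towers.

By Lemma~\ref{lem:zeros}, $Z$ has finitely many zeros in $\iota(\T)$, and they lie in $Y_\Omega$. Around one preimage in $\T_0$ of each zero, take a small rational $(d+1)$-dimensional cube, and call its image a \emph{cell}. The faces of these cubes are plates. Since $d\ge1$, we can make their total area less than $\delta/2$. If the cells are small, hyperbolicity implies that a point of a cell at distance at least $r$ from the zero reaches the boundary, forward or backward, within time $C(1+|\log r|)$.

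Let $Y_1$ be $Y_0$ with the interiors of the cells removed. By compactness, there are finitely many plates in $\T_0$, with images transverse to $Z$, such that each point of $Y_1$ reaches one of these images within time $1$. Let $\Sigma$ be their disjoint union, ordered first by the number of the plate and then lexicographically. Let $A$ be the set of $y\in\Sigma$ such that the full orbit of $\iota(y)$ stays in $Y_1$ and $y$ is the smallest point of $\Sigma$ over this orbit. Then $A$ is a Borel set with at most one point over each orbit. It has a point over every non-empty compact invariant subset of $Y_1$, since a non-empty compact subset of $\Sigma$ has a smallest element. The measurable sets
\[
A_j=\{y\in\Sigma:\ \iota(y)\in\varphi^t(\iota(A))\text{ for some }t\in[2j,2j+1]\},\qquad j\in\N,
\]
also have a point over every such invariant set. For $i\ne j$, the set $A_i\cap A_j$ lies over periodic orbits. These meet $\Sigma$ in a set of area zero, because the regular periodic orbits are countable by (G2) and the non-regular points form an invariant null set. Hence some $A_j$ has area less than $\delta/4$. Cover it by the relative interiors of countably many transverse plates of total area less than $\delta/2$.

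The forward orbit of a point of $\iota(\T)$ either enters the interior of a cell or has its limit set in $Y_1$. In the second case it crosses the image of the interior of one of the new plates. Both conditions are open. By compactness, finitely many of the new plates and a bounded time suffice. Let $S$ be the union of these plates and the faces of the cubes. Then every point of $\iota(\T)$ at distance at least $r$ from the zeros of $Z$ reaches $\iota(S)$, forward or backward, within time $C(1+|\log r|)$.

Finally, the image under $\iota$ of a ball of radius $k^{-2}$ has diameter at least $k^{-4}/C$. Each such ball therefore contains a point $y'$ for which we may take $r$ of order $k^{-4}$. Applying $\pi$ gives (M2).
\end{proof}

\subsection{Nearby Orbits Do Not Separate}

\begin{proposition}\label{pro:bound}
There is a constant $C_0$ such that, for all $y\in Y_\Omega$ with $F(\pi(y))\ne0$, all $w\in T_yY$, and all $t\ge0$,
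\begin{equation}\label{eq:bound}
\dist\Big(D(\Phi^t\circ\pi)(y)\,w,\ \R\,F(\Phi^t(\pi(y)))\Big)\le C_0|w| .
\end{equation}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:model} and Proposition~\ref{pro:key}, our model has no $\beta$-valley for some $\beta$. Put $C_0=\beta\sup_{\T_0}\|(D\iota)^{-1}\|$. Let $\mathcal E$ be the bundle of covectors that annihilate $Z$, over the points where $Z\ne0$. The lift $\varphi_*^t$ of the flow to $T^*Y$ is the Hamiltonian flow of $\eta\mapsto\eta(Z)$. It therefore preserves the Liouville measure $\nu=|Z|^{-1}dy\,d\eta$ on $\mathcal E$. Define
\[
\mathcal E_+=\{\eta\in\mathcal E\text{ over }Y_\Omega:\ |\varphi_*^t\eta|\le C_0\text{ for all }t\ge0\}.
\]
The function $|Z|^{-1}$ is integrable on $Y_0$, by Lemma~\ref{lem:zeros} and since $\dim Y\ge2$. So $\nu(\mathcal E_+)<\infty$. For $s>0$, the set $\varphi_*^s\mathcal E_+$ is contained in $\mathcal E_+$ and has the same measure. Hence $\mathcal E_+\setminus\varphi_*^s\mathcal E_+$ is a null set.

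Fix a rational $s>0$. Consider the covectors $\eta=D\pi(b)^\top\xi$, where $b\in\varphi^s(Y_\Omega)$ is regular, $Z(b)\ne0$, $\xi\perp F(\pi(b))$, and $|\xi|<1$. Those with $|\varphi_*^{-s}\eta|>C_0$ form an open set $\mathcal U\subset\mathcal E$, which is disjoint from $\varphi_*^s\mathcal E_+$.

For almost every $b$, the point $\pi(b)$ is not periodic and $DH(\pi(b))E\ne0$. The first assertion follows from (G2). For the second, \eqref{eq:rank}, Lemma~\ref{lem:control}, and $\rho\ge1$ show that the analytic map $(DH\circ\pi)E$ does not vanish identically on any component of $Y$.

Let $\eta\in\mathcal U$ lie over such a point $b$, and suppose that $|\varphi_*^t\eta|>C_0$ for some rational $t>0$. Choose preimages $a,a'\in\T_0$ of $\varphi^{-s}(b)$ and $\varphi^t(b)$. Put $T=s+t$ and $h=\iota^{-1}\circ\varphi^T\circ\iota$ near $a$, using the local inverse of $\iota$ at $a'$. Then $\xi_-=D\iota(a)^\top\varphi_*^{-s}\eta$ and $\xi_+=D\iota(a')^\top\varphi_*^t\eta$ are both longer than $\beta$. This is a $\beta$-valley, which is impossible.

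Thus almost all of $\mathcal U$ lies in $\mathcal E_+\setminus\varphi_*^s\mathcal E_+$. Being open and null, $\mathcal U$ is empty. By duality, this is \eqref{eq:bound} for regular $y$ and $t=s$. The general case follows by continuity.
\end{proof}

Away from equilibria, the bound integrates to a stability property of the kind named after Zhukovskii.

\begin{lemma}\label{lem:shadow}
Let $y\in Y_\Omega$, and suppose that the closure of the forward orbit of $\pi(y)$ contains no equilibrium. For every $\eps>0$ and all $y'$ sufficiently close to $y$, the solutions through $\pi(y)$ and $\pi(y')$ are $\eps$-close up to drift.
\end{lemma}
\begin{proof}
Let $y_\theta$, $0\le\theta\le1$, be a path of small constant speed $\ell$ from $y$ to $y'$. We seek $\tau(\theta,t)$ with $\tau(0,t)=t$ such that $x(\theta,t)=\Phi^{\tau(\theta,t)}(\pi(y_\theta))$ satisfies $\partial_\theta x\perp F(x)$. For each $t$, this is an ODE for $\tau$ in the variable $\theta$. Fix $t_1>0$, and consider it for $0\le t\le t_1$.

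After enlarging $C_0$, estimate \eqref{eq:bound} also holds near $y$ for small negative times. It gives $|\partial_\theta x|\le C_0\ell$. So $x$ stays within $C_0\ell$ of the orbit of $\pi(y)$, where $|F|$ is bounded below. Differentiating $\langle\partial_\theta x,F(x)\rangle=0$ in $t$, and using $\partial_tx=\partial_t\tau\,F(x)$, yields
\[
|\partial_\theta\log\partial_t\tau|\le\frac{2\|DF(x)\|\,|\partial_\theta x|}{|F(x)|}\le C\ell .
\]
Moreover, $|\tau(\theta,0)|\le C\ell$. Hence $-C\ell\le\tau\le C\ell+e^{C\ell}t_1$, and the solution continues up to $\theta=1$. The constants do not depend on $t_1$. For small $\ell$, the function $t\mapsto\tau(1,t)-\tau(1,0)$ is the required change of time.
\end{proof}

\subsection{Equilibria and Periodic Orbits}

The next lemma is a standard consequence of formal linearization.

\begin{lemma}\label{lem:local}
Let $p$ be an equilibrium. There is a finite list of smooth invariant complex analytic germs at $p$ such that the zero set of every $F$-invariant ideal of holomorphic germs at $p$ is a union of members of the list. The same holds for the Poincar\'e map of a periodic orbit.
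\end{lemma}
\begin{proof}
Use formal linearizing coordinates $z_i$. By (G1), or by (G2), distinct monomials are eigenvectors with distinct eigenvalues. The completion $\widehat{\mathcal J}$ of an invariant ideal $\mathcal J$ is therefore spanned by monomials modulo each power of the maximal ideal. By Krull's intersection theorem, it is a monomial ideal. Its minimal primes are thus generated by subsets of the $z_i$.

A prime ideal $\mathcal P$ of convergent power series has a prime completion, and it is the intersection of this completion with the convergent series \cite{Nagata}. So each minimal prime of $\mathcal J$ is determined by a subset of the $z_i$, and it defines a smooth invariant germ.
\end{proof}

Suppose that $g(t_i)\to p$ for an equilibrium $p$, where either $t_i\to\infty$, or $t_i\to-\infty$ and $g$ lies on the attractor. Then $p\in\Omega$. Near the regular point $g(t_i)$, the complex zero set of $H$ is a manifold of dimension $d+1$. For large $i$, it coincides there with one of the germs from Lemma~\ref{lem:local}, and this germ is then invariant under complex conjugation. Passing to a subsequence and to real points, we obtain a connected, locally invariant, real analytic manifold $M\subset X$ of dimension $d+1$ that contains $p$ and all $g(t_i)$.

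\begin{lemma}\label{lem:sink}
If $d\ge1$, then $p$ is a sink of $F|_M$. Consequently, if $\omega(g)$ contains an equilibrium, it consists of this point. If $g$ lies on the attractor, then $\alpha(g)$ contains no equilibrium.
\end{lemma}
\begin{proof}
The non-regular points form a proper analytic subset of $M$. Given $x\in M$ near $p$ and $0\neq w\in T_xM$, there is therefore an analytic arc $\gamma$ in $M$ with $\gamma(0)=x$ and $\gamma'(0)=w$ that is regular for small $\theta\ne0$. Such an arc lifts analytically through each blowing-up, and hence to $Y$. By \eqref{eq:bound},
\begin{equation}\label{eq:arc}
\dist\big(D\Phi^t(\gamma(\theta))\gamma'(\theta),\ \R\,F(\Phi^t(\gamma(\theta)))\big)\le C_\gamma
\end{equation}
for all $t\ge0$ and all small $\theta\ne0$. Let $A$ be the restriction of $DF(p)$ to $T_pM$. By (G1), it is hyperbolic with distinct eigenvalues.

Suppose that $p$ is a saddle of $F|_M$. Take $x\ne p$ on its local stable manifold, and take $w$ not tangent to this manifold. The distance of $D\Phi^t(x)w$ from the tangent space of the stable manifold tends to infinity, while $F(\Phi^t(x))$ belongs to this tangent space. This contradicts the limit $\theta\to0$ of \eqref{eq:arc}.

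Suppose that $p$ is a source of $F|_M$. Take $x=p$, and take $w$ such that $w$ and $Aw$ are independent. Letting $\theta\to0$ in \eqref{eq:arc} gives $\dist(e^{tA}w,\R\,e^{tA}Aw)\le C_\gamma$. This is impossible, since the left side is at least $\|e^{-tA}\|^{-1}\dist(w,\R Aw)$.

So $p$ is a sink of $F|_M$. The forward orbits of the points $g(t_i)$ then converge to $p$ and lie in arbitrarily small neighborhoods of $p$. For $t_i\to\infty$ we get $\omega(g)=\{p\}$. For $t_i\to-\infty$ we get $g(0)=p$, which we have excluded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Parts (1) and (2) for $d=0$.} The lifted forward orbit stays in a compact subset of the one-dimensional manifold $Y$. Hence $g$ is periodic or converges to an equilibrium, which gives (1). If $g$ lies on the attractor and is not periodic, it converges to equilibria in both time directions. It does so along the manifolds $M$ constructed above, which are now one-dimensional. This contradicts (G3) and proves (2).

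\emph{Parts (1) and (2) for $d\ge1$.} We follow the classical route from stability to almost periodicity \cite{NS}. By Lemma~\ref{lem:sink}, we may assume for (1) that $\omega(g)$ contains no equilibrium. Let $y(t)$ be the lift of $g$, and let $\Lambda\subset Y_\Omega$ be a minimal set in its forward limit set. Then $\pi(\Lambda)$ is a minimal subset of $\omega(g)$.

Let $y_*\in\Lambda$. By minimality, the return times of $y_*$ to any of its neighborhoods have bounded gaps. Lemma~\ref{lem:shadow} therefore shows that the solution through $\pi(y_*)$ is almost periodic up to drift. Moreover, $y(t_i)\to y_*$ for some $t_i\to\infty$. By the same lemma, for every $\eps>0$ and all large $i$, the set $g([t_i,\infty))$ lies within distance $\eps$ of $\pi(\Lambda)$. Hence $\omega(g)=\pi(\Lambda)$, which proves (1).

If $g$ lies on the attractor, then $\alpha(g)$ contains no equilibrium, by Lemma~\ref{lem:sink}. We repeat the argument with a minimal set $\Lambda$ in the backward limit set of $y$, and with $t_i\to-\infty$. It shows that $g(0)$ is arbitrarily close to $\pi(\Lambda)$. So $g$ lies in this minimal set, which proves (2).

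\emph{Part (3).} If $\omega(g)$ is an equilibrium, we apply Lemma~\ref{lem:local} to the ideal generated by $H$. If it is a periodic orbit, we use the restriction of $H$ to a transversal section. Both ideals are invariant and non-zero. Hence $g$ meets the real part of a member of the finite list that has positive codimension. We fix small representatives of these germs once and for all. Their real parts are contained in submanifolds of positive codimension. The orbits through them fill a subset of a countable union of such submanifolds of $\R^n$. Since $F$ has only countably many equilibria and periodic orbits, (3) follows. \qed

\section{Second and Third Order ODEs}\label{sec:three}

We now prove Theorem~\ref{thm:three}. Let $g$ be a non-constant non-identifying solution in $\Omega$. If $d=0$, then $\omega(g)$ is an equilibrium or a periodic orbit. Since $\rho\ge1$, the only other possibility is $n=3$ and $d=1$. By Lemma~\ref{lem:sink} and the proof above, $\omega(g)$ is then an equilibrium or equals $\pi(\Lambda)$ for a minimal set $\Lambda$ in the surface $Y$.

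By Schwartz's theorem \cite{Schwartz}, see also \cite[Chapter VII]{Hartman}, a compact minimal set of a $C^2$ flow on a surface is a point, a periodic orbit, or a whole component of the surface, which is then a torus. In the last case this component contains the lift of $g$. Its non-regular points form a closed invariant proper subset, which must be empty. So $\pi$ embeds the component.

Thus $g$ either converges to an equilibrium or periodic orbit, or lies on an analytic torus with minimal flow. Together with Theorem~\ref{thm:main}(2), this gives the ``only if'' direction of part (1). The converse holds because compact analytic submanifolds of $\R^n$ are zero sets of analytic functions on $\R^n$ \cite{Cartan}. Part (2) follows from Theorem~\ref{thm:main}(3), Fubini's theorem, and the next lemma.

\begin{lemma}
Let $n=3$ and $x_0\in\R^3$. Almost surely, $x_0$ does not lie on an invariant analytic two-dimensional torus with minimal flow.
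\end{lemma}
\begin{proof}
Such a torus is two-sided. Near it, it is the zero set of a scalar analytic function $H$ with $DH\ne0$ and $DH\,F=KH$. We may take the domain of $H$ and $K$ from a countable family. As in Step 1 above, it suffices to consider triples $(W',H',K')$ that are $C^1$-close to a fixed triple and whose tori lie close to its torus.

Choose $G\in\CM$ uniformly close to $(DH\,E)^\top$ near the torus, for instance by convolving a smooth cutoff of this map with a narrow Gaussian. By \eqref{eq:rank} and Lemma~\ref{lem:control}, $|DH\,E|^2$ does not vanish identically on any orbit segment in the torus. The propagator $R$ of the scalar function $K$ is positive. By compactness, if $G$ is close enough, the integral of $R\,DH\,EG$ over any orbit segment of duration between $1$ and $2$ is at least some $c_0>0$. This remains true for nearby triples and nearby segments.

Suppose that two such triples have tori through $x_0$ and satisfy $W'-W''=\theta G$ with $\theta>0$. As in \eqref{eq:transport}, the function $f(t)=H''(\Phi'^t(x_0))$ solves
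\[
\frac{df}{dt}=K''f+\theta\,DH''EG,\qquad f(0)=0 .
\]
If $f(t)\ge0$, then $f(t+t')\ge c_0\theta$ for all $t'\in[1,2]$. Hence $f(t)\ge c_0\theta$ for all $t\ge1$. This contradicts the recurrence of $x_0$ under $F'$. So each line in the direction $G$ contains at most one of the fields under consideration, and Lemma~\ref{lem:fubini} applies.
\end{proof}

\section{Conclusion}

For a typical analytic ODE, a solution in a trapping region determines the equation among all analytic equations, unless its long-time behavior is almost periodic up to drift. Neither the dimension of the attractor nor hyperbolicity plays a role. Chaos is not needed either, since almost all transients towards equilibria and periodic orbits are also identifying. For second and third order equations, almost every initial condition in a trapping region suffices.

Several questions remain open. For $n\ge4$, we have not shown that the exceptional minimal sets are tori, nor that the non-identifying solutions converging to them form a null set. The proof uses that the spectral density of the perturbation decays only exponentially. It therefore covers neither the squared exponential kernel nor finite-dimensional families of polynomial equations. Finally, our results concern exact data and give no rate of stability under noise.

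\appendix

\section{Proof of Lemma~\ref{lem:generic}}\label{app}

We use parametric transversality in the following form. Let $\Psi(W,z)$ be a smooth, locally defined map with values in a finite-dimensional space, where $z$ is also finite-dimensional. Call a zero \emph{good} if the derivative of $\Psi$ in the directions of $\CM$ and $z$ together is onto. Near a good zero, a finite-dimensional subspace of $\CM$ suffices. Sard's theorem, Lemma~\ref{lem:fubini}, and a countable covering show that, almost surely, $\partial_z\Psi$ is onto at every good zero. In the same way, a map of $W$ that is a submersion in the directions of $\CM$ pulls Lebesgue null sets back to null sets.

To check surjectivity we may use perturbations $G\in C_c^\infty$, by the smoothing idea of \cite{BT}. The convolutions of $G$ with narrow Gaussians belong to $\CM$ and converge to $G$ in every $C^r$ norm. They also converge to zero on a complex neighborhood of each real point outside the support of $G$.

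\emph{(G1).} All zeros of $\Psi(W,x)=F(x)$ are good. In the scalar case this uses that the first $n-1$ components are $x_2,\dots,x_n$. So, almost surely, all equilibria are nondegenerate. A nondegenerate equilibrium $p$ depends smoothly on $W$, and countably many local branches cover all of them. Perturbations with $G(p)=0$ and arbitrary $DG(p)$ show that the coefficients of the characteristic polynomial of $DF(p)$ depend submersively on $W$. For systems, we first use that $DF(p)$ itself depends submersively on $W$ and thus almost surely has simple eigenvalues. The polynomials whose roots satisfy a non-trivial linear relation over $\Z$ form a null set. This gives (G1).

\emph{(G2).} Let $\Psi(W,x,T)=\Phi^T(x)-x$, and consider a zero at which $T$ is the minimal period. The derivative in the direction $G$ is
\begin{equation}\label{eq:variation}
D\Phi^T(x)\int_0^TD\Phi^t(x)^{-1}E\,G(\Phi^t(x))\,dt .
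\end{equation}
By Lemma~\ref{lem:control}, this takes every value, so the zero is good. Hence, almost surely, no periodic orbit has a non-trivial multiplier equal to $1$. Such orbits depend smoothly on $W$.

Now let $G$ vanish on the orbit. Its derivative along the orbit can be prescribed freely, subject to $DG\,F=0$. The first variation of the monodromy matrix is
\[
D\Phi^T(x)\int_0^TD\Phi^t(x)^{-1}E\;DG(\Phi^t(x))\,D\Phi^t(x)\,dt .
\]
By Lemma~\ref{lem:control}, this can be any matrix that annihilates $F(x)$. So the derivative of the Poincar\'e map depends submersively on $W$. The matrices with multiplicatively dependent eigenvalues form a null set. This gives (G2).

\emph{(G3).} Assume (G1). A one-dimensional invariant analytic manifold through an equilibrium is tangent to an eigenvector. Its eigenvalue $\lambda\neq0$ is real and simple, and $j\lambda$ is not an eigenvalue for any integer $j\ge2$. These conditions are open. Under them, the manifold exists, is unique, and depends smoothly on the restriction of $F$ to a complex neighborhood of the equilibrium \cite{CFL}.

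Suppose that an orbit joins two such manifolds, and take a hyperplane transverse to it at one of its points. For nearby $W$, continue both manifolds by the flow to this hyperplane. Let $\Psi(W)\in\R^{n-1}$ be the difference of the two intersection points. Take $G$ supported near a short arc of the orbit just before the hyperplane. In the limit of the smoothing above, it does not move the two local manifolds. By \eqref{eq:variation} and Lemma~\ref{lem:control}, it moves one intersection point in any prescribed direction and leaves the other fixed. So this zero of $\Psi$ is good. As there is no variable $z$ and $n\ge2$, such zeros almost surely do not occur. \qed

\end{document}
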